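# Averaging the Budget Proposals of Strategic, Lie-Averse Voters: Proportionality Guarantees for Any Number of Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget is to be split among $m$ projects by $n$ voters with $\ell_1$ preferences. Since averaging their proposals invites manipulation, Caragiannis, Christodoulou and Protopapas asked how close a truthful mechanism can come to the true average, and called the $\ell_1$ distance from it the *loss*. We ask how large the loss is if we keep the mean rule and let the voters manipulate it.

We study equilibria under complete information. Suppose that each voter, among her optimal ballots, picks the one closest to her true proposal in relative entropy (or in any other strictly convex $f$-divergence). We show that an equilibrium exists and can be computed in polynomial time, and that every equilibrium has loss at most $1/2$, for all $n$ and $m$. The bound is tight. In comparison, every truthful, anonymous, neutral and continuous mechanism is known to have worst-case loss at least $1-1/m$.

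Some assumption on tie-breaking is necessary, whatever the mechanism. For $n\ge3$, the smallest loss that a deterministic game form can guarantee in all of its pure Nash equilibria is $2-\Theta(1/\min\{m^{1/3},n^{1/2}\})$, where $2$ is the trivial bound.

## 1 Introduction

In divisible participatory budgeting, each member of a community proposes a split of a common budget, and the proposals must be merged into one. The most transparent method is the *mean rule*, which gives each project the average of the amounts proposed for it. The mean rule is not truthful: a voter who expects a project to be overfunded does better by moving her support elsewhere.

This has led to the design of truthful mechanisms that imitate the mean, most notably the moving phantom mechanisms of Freeman et al. [8]. Caragiannis, Christodoulou and Protopapas [4] proposed to judge a mechanism by its *$\ell_1$-loss*, the distance between its outcome and the average of the true proposals. They achieve loss $1/2$ for two projects and essentially $2/3$ for three. They also show that the guarantees deteriorate with more projects. Every moving phantom mechanism can lose $1-1/m$. Their Piecewise Uniform mechanism and the Independent Markets mechanism of [8] can lose $2-8/m^{1/3}$, although no two divisions are more than $2$ apart.

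Consider their hard instance with ten projects. Half of the voters want the whole budget to go to the first project, and the other half want an even split. The true average gives the first project $55\%$. Every moving phantom mechanism gives it $10\%$, for a loss of $0.9$. Now use the mean rule, and let the second half manipulate by spreading their ballots evenly over the other nine projects. Nobody can gain by a further change. The first project receives $50\%$, and the loss is $0.1$.

Here, preventing manipulation costs far more than tolerating it. We therefore ask: *how far from the true average is the mean rule itself, when every voter manipulates it?*

### 1.1 Our Contribution

A voter with $\ell_1$ preferences usually has many optimal ballots, and the answer depends on how she chooses among them. We call her *lie-averse* if she chooses the one with the smallest divergence from her true proposal. She never gives up any utility for the sake of honesty. Under a truthful mechanism such a voter reports sincerely, so the two approaches can be compared within one model of behavior.

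Our main result is that every equilibrium of the mean rule with lie-averse voters has loss at most $1/2$, for any number of projects (Theorem 1). More precisely, a set of projects that deserves a share $\mu$ under the true average receives between $1-\sqrt{1-\mu}$ and $\sqrt\mu$. An equilibrium exists and can be computed in polynomial time. Its outcome is unique if no two voters propose the same positive amount for the same project (Theorem 2).

No deterministic truthful mechanism has worst-case loss below $1/2$ [4], and no anonymous, neutral and continuous one has worst-case loss below $1-1/m$ [5]. So, in equilibrium, the mean rule has a guarantee at least as good as that of any of the former. For $m\ge3$ it is strictly better than that of any of the latter.

We then examine the role of lie aversion. If voters measure a lie by its $\ell_p$ length, the loss is still at most $1$. If they break ties arbitrarily, it can approach $2$. This last defect is shared by every deterministic mechanism, with any message space: the bound $2-8/m^{1/3}$, proved in [4] for two particular mechanisms, holds for the worst Nash equilibrium of all of them. We also show that the exponent $1/3$ is tight.

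| Mechanism | Equilibria considered | Worst-case loss | Theorems |
|---|---|---|---|
| Mean rule | lie-averse | exactly $1/2$ | 1, 5 |
| Mean rule | ties broken by $\ell_1$ distance | at most $1$, tight as $m\to\infty$ | 3, 6 |
| Mean rule, $m\ge3$ | all pure Nash | exactly $2-\frac2{m-1}$ | 7 |
| Best game form, $n\ge3$ | all pure Nash | $2-\Theta\big(1/\min\{m^{1/3},n^{1/2}\}\big)$ | 4, 8 |

In the first three rows the worst case is also taken over $n$.

### 1.2 Further Related Work

The closest work is that of Renault and Trannoy [13, 14] on the average rule in one dimension, that is, for two projects. They describe its equilibrium by a generalized median and, for large populations, bound the equilibrium vote in terms of the average taste. The case $m=2$ of Theorem 1 is in essence their bound, and for two projects no tie-breaking is needed. Li et al. [10] also characterize equilibria of the mean and of related affine rules.

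For many projects, Becker et al. [3] study the game induced by the mean rule. They characterize its Nash equilibria under $\ell_1$ preferences and compute one in polynomial time. Cembrano et al. [6] call the equilibrium outcomes *decomposable* and study their social welfare. To our knowledge, their distance from the true average has not been studied. Our results imply that a decomposable division with loss at most $1/2$ always exists and can be found efficiently.

On the truthful side, Freeman and Schmidt-Kraepelin [9] obtain loss exactly $2/3$ for three projects and non-trivial bounds for up to six. The extension of the $1-1/m$ lower bound beyond moving phantom mechanisms is due to de Berg et al. [5].

Selecting equilibria through a small cost of lying is an established idea; see the minimal dishonesty criterion of Bailey and Tovey [2] and the distortion costs of Obraztsova et al. [12]. Dutta and Sen [7] show that a slight preference for honesty greatly enlarges what specially designed mechanisms can implement. Our point is that the ordinary mean rule already gives a dimension-free guarantee. Our algorithm follows the logic of deferred acceptance for divisible contracts, as in Alkan and Gale [1]. Our results on general game forms rest on Maskin's monotonicity condition [11].

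### 1.3 Roadmap

Section 2 defines the model and describes best responses. Section 3 contains the upper bounds, first for the mean rule and then for general game forms. Section 4 gives the matching lower bounds.

## 2 Preliminaries

Let $n,m\ge2$. A *division* is a point of $\mathcal D(m)=\{x\in\mathbb R^m_{\ge0}:\sum_jx_j=1\}$. For $S\subseteq[m]$, we write $x(S)=\sum_{j\in S}x_j$, $\mathbf 1_S$ for the indicator vector of $S$, and $\sigma_S=\mathbf 1_S/|S|$. The division $e_j$ gives everything to project $j$. Inequalities between vectors are coordinatewise, and $z^+=\max\{z,0\}$.

Voter $i$ has a *peak* $v_i\in\mathcal D(m)$ and suffers disutility $d(v_i,x)=\|v_i-x\|_1$ from outcome $x$. Equivalently, she maximizes $u_{v_i}(x)$, where $u_v(x)=\sum_j\min\{v_j,x_j\}$. For any two divisions,

$$d(v,x)=2-2u_v(x)=2\max_{S\subseteq[m]}\big(x(S)-v(S)\big).\tag{1}$$

For a profile $V=(v_i)_{i\in[n]}$, the *proportional division* is $\bar v=\frac1n\sum_iv_i$. The *loss* of an outcome $x$ is $d(x,\bar v)$. Under the *mean rule*, voter $i$ casts a *ballot* $r_i\in\mathcal D(m)$ and the outcome is $x=\frac1n\sum_ir_i$. All equilibria in this paper are pure, and all mechanisms are deterministic.

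Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and strictly convex, with $\varphi(1)=0$. The *divergence* of a ballot $r$ from a peak $v$ is

$$D(r,v)=\sum_{j:v_j>0}v_j\,\varphi(r_j/v_j)$$

if $r$ is supported on the support of $v$, and $+\infty$ otherwise. It is non-negative and vanishes only for $r=v$. The choice $\varphi(t)=t\ln t$ gives relative entropy. Different voters may use different functions $\varphi$.

**Definition 1 (lie-averse equilibrium).** A *lie-averse* voter first minimizes her disutility, given the other ballots, and then minimizes $D$ among the ballots that do so. A *lie-averse equilibrium* is a tuple of ballots in which every voter acts in this way.

Every lie-averse equilibrium is a Nash equilibrium. Its defining feature turns out to be that a voter inflates all the projects she finds underfunded by a common factor.

**Definition 2 (scaled ballots).** A ballot $r$ of a voter with peak $v$ is *scaled at $x$* if there is a *multiplier* $\lambda$ such that $r_j\le\lambda v_j$ for all $j$, with equality whenever $x_j<v_j$.

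Summing over $j$ shows that $\lambda\ge1$.

**Lemma 1.** *Fix the ballots of all voters but one. If her ballot is not scaled at the resulting outcome, then she has a ballot with no larger disutility and strictly smaller divergence.*

*Proof.* Let $v$, $r$ and $x$ be her peak, her ballot and the outcome. Suppose first that $r$ puts mass $\delta>0$ outside the support of $v$. Move this mass to a project in the support. The removal lowers her disutility by $\delta/n$, the addition raises it by at most $\delta/n$, and the divergence becomes finite.

Otherwise, let project $k$ maximize $r_k/v_k$ over the support of $v$. Since $r$ is not scaled, some $j$ has $x_j<v_j$ and $r_j/v_j<r_k/v_k$. Move a small amount $\delta$ from $k$ to $j$. Her disutility falls by $\delta/n$ on $j$ and rises by at most $\delta/n$ on $k$. The divergence falls, by strict convexity of $\varphi$. ∎

Part (a) of the next lemma is Lemma 7.1 of [3]; we include a proof.

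**Lemma 2.** *Consider ballots $(r_i)$ with outcome $x$.*

*(a) They form a Nash equilibrium if and only if*

$$r_{ij}>0\ \Longrightarrow\ x_j\le v_{ij}\qquad\text{for all }i,j.\tag{2}$$

*(b) They form a lie-averse equilibrium if and only if (2) holds and every ballot is scaled at $x$. In particular, lie-averse equilibria do not depend on $\varphi$.*

*Proof.* Fix a voter and drop her index. Let $y=x-r/n$ be the contribution of the others, and let $c_j=n(v_j-y_j)^+$. Then

$$u_v(x)=\sum_j\min\{v_j,y_j\}+\frac1n\sum_j\min\{r_j,c_j\},\qquad\sum_jc_j\ge n\Big(1-\frac{n-1}n\Big)=1.$$

So the ballots that minimize her disutility are exactly those with $r\le c$. This is condition (2) for her, which proves (a).

These ballots form a compact set on which $D$ is finite and continuous. Hence a lie-averse best response exists, and by Lemma 1 every such response is scaled. Conversely, suppose that $r\le c$ and $r$ is scaled with multiplier $\lambda$. If $x_j<v_j$ then $r_j=\lambda v_j$, and if $x_j\ge v_j$ then $r_j=c_j$. Thus $r_j=\min\{\lambda v_j,c_j\}$ for all $j$. Any two vectors of this form are coordinatewise comparable, so at most one of them is a division. That division must be the lie-averse best response. ∎

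## 3 Upper Bounds

### 3.1 Lie-Averse Voters

**Theorem 1.** *Let $x$ be the outcome of a lie-averse equilibrium of the mean rule. Then, for every $S\subseteq[m]$,*

$$x(S)^2\le\bar v(S)\le1-\big(1-x(S)\big)^2.\tag{3}$$

*Consequently, the loss is at most $1/2$. The same conclusions hold for any tuple of ballots that are all scaled at their mean $x$.*

*Proof.* By Lemma 2 it suffices to prove the last statement. Fix $S$ and a voter with peak $v$, ballot $r$ and multiplier $\lambda$. Let $P=\{j\notin S:x_j<v_j\}$ be the projects outside $S$ that she finds underfunded, and let $Z=[m]\setminus(S\cup P)$. Since $v(Z)\le x(Z)$,

$$v(S)+v(P)\ge1-x(Z)\ge x(S).$$

Since her ballot is scaled,

$$r(S)\,v(P)\le\lambda\,v(S)\,v(P)=v(S)\,r(P).$$

Combining the two inequalities,

$$x(S)\,r(S)\le r(S)\,v(S)+r(S)\,v(P)\le v(S)\big(r(S)+r(P)\big)\le v(S).$$

The average of $r(S)$ over the voters is $x(S)$, so averaging yields $x(S)^2\le\bar v(S)$. The other inequality in (3) follows by applying this to the complement of $S$.

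Finally, $x(S)-\bar v(S)\le x(S)(1-x(S))\le1/4$ for every $S$, and (1) bounds the loss by $1/2$. ∎

The theorem does not need the cost of lying to be infinitesimal, or the voters to be alike. A sincere ballot is scaled with $\lambda=1$. By Lemma 1, the ballot of a voter who minimizes $d+\gamma D$, for any $\gamma>0$, is also scaled. So the bound holds in every equilibrium of a population that mixes sincere voters, lie-averse voters and voters with such costs.

### 3.2 Existence and Computation

**Theorem 2.** *Every profile has a lie-averse equilibrium, and for rational peaks one can be computed in polynomial time. If no two voters have the same positive peak value on the same project, then all lie-averse equilibria have the same outcome.*

We search for the multipliers. Given $\lambda\in[1,\infty)^n$, voter $i$ offers $\lambda_iv_{ij}$ to project $j$. The project orders its *supporters*, the voters with $v_{ij}>0$, by decreasing $v_{ij}$, breaking ties by index. It accepts each offer to the extent that its funding does not pass that voter's peak. Formally, for a supporter $i$ of $j$, let

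$$p_{ij}(\lambda)=\sum_{h\text{ before }i\text{ in }j}\lambda_hv_{hj},\qquad r_{ij}(\lambda)=\min\big\{\lambda_iv_{ij},\ (nv_{ij}-p_{ij}(\lambda))^+\big\}.\tag{4}$$

For other voters let $r_{ij}(\lambda)=0$. Put $x_j(\lambda)=\frac1n\sum_ir_{ij}(\lambda)$ and $s_i(\lambda)=\sum_jr_{ij}(\lambda)$. The function $s_i$ is continuous, and it is non-increasing in $\lambda_h$ for $h\ne i$.

**Lemma 3.** *For every project $j$ with at least one supporter,*

$$n\,x_j(\lambda)=\max_{i:v_{ij}>0}\min\{nv_{ij},\ p_{ij}(\lambda)+\lambda_iv_{ij}\}.\tag{5}$$

*Hence $x(\lambda)$ is non-decreasing in $\lambda$. Moreover, if $s_i(\lambda)=1$ for all $i$, then the ballots $r_i(\lambda)$ form a lie-averse equilibrium.*

*Proof.* Number the supporters of $j$ in their order. Let $w_i=nv_{ij}$ and $Q_i=\sum_{h\le i}\lambda_hv_{hj}$, with $Q_0=0$. Let $q$ be the last index with $Q_{q-1}<w_q$.

For $i<q$ we have $Q_i\le Q_{q-1}<w_q\le w_i$, so the offer of $i$ is accepted in full. For $i>q$ we have $Q_{i-1}\ge w_i$, so nothing is accepted. Therefore $nx_j(\lambda)=\min\{w_q,Q_q\}$. This quantity is at least $Q_i$ for $i<q$. It is also at least $w_i$ for $i>q$, because $w_i\le w_{q+1}\le\min\{w_q,Q_q\}$. This proves (5).

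If $r_{ij}(\lambda)>0$, then $i\le q$ and so $nx_j(\lambda)\le w_i$. If $r_{ij}(\lambda)<\lambda_iv_{ij}$, then either $i>q$, or $i=q$ and $w_q<Q_q$. In both cases $nx_j(\lambda)\ge w_i$. Thus, when all the $r_i(\lambda)$ are divisions, they satisfy (2) and are scaled, and Lemma 2 applies. ∎

*Proof of Theorem 2.* **Existence.** Each pair $(i,j)$ with $v_{ij}>0$ will carry one of three labels. A label imposes linear constraints on $\lambda$, under which $r_{ij}(\lambda)$ is affine.

| Label | Constraints | $r_{ij}(\lambda)$ |
|---|---|---|
| full | $p_{ij}+\lambda_iv_{ij}\le nv_{ij}$ | $\lambda_iv_{ij}$ |
| partial | $p_{ij}\le nv_{ij}\le p_{ij}+\lambda_iv_{ij}$ | $nv_{ij}-p_{ij}$ |
| zero | $nv_{ij}\le p_{ij}$ | $0$ |

We maintain labels and a vector $\lambda\in[1,\infty)^n$ that satisfies their constraints and has $s_i(\lambda)\le1$ for all $i$. Start with $\lambda=(1,\dots,1)$ and any labels valid there. Then repeat the following steps.

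1. If some voter $i$ has no full pair, stop. In this case (5) gives $x(\lambda)\ge v_i$, so $\sum_hs_h(\lambda)\ge n$, and every $s_h(\lambda)$ equals $1$.
2. Otherwise, replace $\lambda$ by a maximizer of $\sum_i\lambda_i$ subject to the label constraints, $\lambda_i\ge1$ and $s_i(\lambda)\le1$ for all $i$. This is a feasible linear program. It is bounded, because a full pair of voter $i$ forces $\lambda_i\le n$.
3. If a full pair has $p_{ij}+\lambda_iv_{ij}=nv_{ij}$, relabel it partial. Failing that, if a partial pair has $p_{ij}=nv_{ij}$, relabel it zero. The new label is valid at $\lambda$, and we return to step 1. If there is no pair of either kind, stop.

Suppose that we stop in step 3 with $s_i(\lambda)<1$ for some $i$. Increase $\lambda_i$ slightly. The label constraints that bound $\lambda$ from above are slack, and those that bound it from below are preserved. Also, $s_i$ stays below $1$ and no other $s_h$ increases. This contradicts optimality in step 2.

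So we always stop with $s_i(\lambda)=1$ for all $i$, and Lemma 3 gives an equilibrium. Each pair is relabeled at most twice. Hence we solve at most $2nm+1$ linear programs, whose coefficients depend only on the input and the labels.

**Uniqueness.** Assume that the positive peak values on each project are distinct. Take a lie-averse equilibrium with ballots $r_i$, multipliers $\lambda$ and outcome $x$. On project $j$, the supporters with $v_{ij}>x_j$ come first and pay $\lambda_iv_{ij}$. At most one supporter has $v_{ij}=x_j$, and the remaining ones pay nothing. In these three cases, respectively,

$$p_{ij}+\lambda_iv_{ij}\le nx_j<nv_{ij},\qquad nv_{ij}-p_{ij}=r_{ij}\le\lambda_iv_{ij},\qquad p_{ij}\ge nx_j>nv_{ij}.$$

In each case (4) gives $r_{ij}(\lambda)=r_{ij}$, so $x=x(\lambda)$.

Now let $\lambda$ and $\lambda'$ come from two equilibria, and let $\lambda''$ be their coordinatewise maximum. If $\lambda''_i=\lambda_i$, then $s_i(\lambda'')\le s_i(\lambda)=1$, and likewise if $\lambda''_i=\lambda'_i$. So $x(\lambda'')$ sums to at most $1$. By Lemma 3 it dominates both divisions $x(\lambda)$ and $x(\lambda')$, so the three vectors are equal. ∎

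**Example 1.** Ties can destroy uniqueness. Let the peaks be $(\frac12,\frac12,0)$, $(\frac12,0,\frac12)$ and $(1,0,0)$. For every $t\in[0,\frac12]$, the ballots $(t,1-t,0)$, $(\frac12-t,0,\frac12+t)$ and $(1,0,0)$ form a lie-averse equilibrium. The outcomes differ, and Theorem 1 applies to all of them.

### 3.3 A Weaker Form of Honesty

A constant bound survives if we assume only that no voter understates a project that she finds underfunded.

**Theorem 3.** *Suppose that ballots with mean $x$ satisfy $r_{ij}\ge v_{ij}$ whenever $x_j<v_{ij}$. Then $x\ge\bar v/2$, and the loss is at most $1$. The hypothesis holds in every Nash equilibrium in which each voter breaks ties by minimizing $\|r_i-v_i\|_p$, for some $1\le p<\infty$.*

*Proof.* The voters with $v_{ij}\le x_j$ contribute at most $x_j$ to $\bar v_j$. Hence

$$x_j\ge\frac1n\sum_{i:v_{ij}>x_j}v_{ij}\ge\bar v_j-x_j.$$

So $u_{\bar v}(x)\ge1/2$, and the loss is at most $1$.

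For the last statement, suppose that $x_j<v_{ij}$ and $r_{ij}<v_{ij}$. Some $k$ has $r_{ik}>v_{ik}$. Moving a small amount from $k$ to $j$ does not increase the voter's disutility, and it strictly decreases $\|r_i-v_i\|_p$. ∎

### 3.4 Arbitrary Tie-Breaking

We now drop all assumptions on honesty and allow any mechanism. A *game form* consists of a message set for each voter and a map from tuples of messages to divisions. It is *$\alpha$-approximate in all equilibria* if, for every profile, a pure Nash equilibrium exists and all pure Nash equilibria have loss at most $\alpha$. Let

$$\kappa=\min\{m^{1/3},n^{1/2}\}.$$

**Theorem 4.** *For $n\ge3$, there is a game form that is $\big(2-\frac2{17\lceil\kappa\rceil}\big)$-approximate in all equilibria.*

The gain over the trivial bound is small, but Theorem 8 shows that it has the right order.

**Overview.** An equilibrium outcome $x$ survives any change of peaks that creates no new preference for another outcome over $x$. So we need an $x$ that retains some overlap with the proportional division after all such changes. Lemma 4 limits what the changes can do, Lemma 5 constructs $x$, and Maskin's theorem supplies the game form.

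**Definition 3 (reinforcement).** A peak $v'$ *reinforces* $v$ at $x$ if, for every division $y$,

$$u_{v'}(y)>u_{v'}(x)\ \Longrightarrow\ u_v(y)>u_v(x).$$

A profile $V'$ reinforces $V$ at $x$ if $v'_i$ reinforces $v_i$ at $x$ for every $i$.

**Lemma 4.** *Let $v'$ reinforce $v$ at $x$, and let $W=\{j:v_j>x_j\}$.*

*(a) If $v'_j>x_j$, then $j\in W$. If $v'_l<x_l$, then $v_l<x_l$.*

*(b) If $t\ne j$ and $v_j\le\min\{v_t,x_t\}$, then $v'_j\le x_j+x_t$.*

*(c) If $j\in W$ and $v_j\le x(W)$, then $v'_j\le v_j$.*

*(d) If at least two projects lie outside $W$, then $v'_l\ge\min\{v_l,x_l\}$ for all $l$.*

*Proof.* All parts are immediate if $v'=x$. Otherwise, $v'$ is above $x$ on some project and below it on another. In each part we move money within $x$, and $\delta>0$ is sufficiently small.

(a) Take any $j$ with $v'_j>x_j$ and any $l$ with $v'_l<x_l$. Moving $\delta$ from $l$ to $j$ raises $u_{v'}$, so it must raise $u_v$. This requires both $v_j>x_j$ and $v_l<x_l$.

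(b) Suppose that $v'_j>x_j+x_t$, and take $l$ with $v'_l<x_l$. Move all of $x_t$ to $j$. If $l\ne t$, also move $\delta$ from $l$ to $j$. In either case $u_{v'}$ rises. But $u_v$ gains at most $v_j$ on $j$ and loses $\min\{v_t,x_t\}$ on $t$, so it does not rise. This is a contradiction.

(c) Suppose that $v'_j>v_j$, and take $l$ with $v'_l<x_l$. By (a), $l\notin W$. Let $g=v_j-x_j$, so that $g\le x(W\setminus\{j\})$. Move a total of $g$ from $W\setminus\{j\}$ to $j$, and move $\delta$ from $l$ to $j$. Then $u_{v'}$ gains $g+\delta$ and loses at most $g$. But $u_v$ gains $g$ and loses at least $g$, a contradiction.

(d) Suppose that $v'_l<\min\{v_l,x_l\}$. By (a), $v_l<x_l$. Take another project $l'\notin W$, and take $j$ with $v'_j>x_j$; by (a), $j\in W$. Lower the funding of $l$ to $v'_l$. Give $\delta$ of the released money to $j$ and the rest to $l'$. Then $u_{v'}$ rises by at least $\delta$. But $u_v$ loses $v_l-v'_l>0$ and gains at most $\delta$, a contradiction. ∎

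**Lemma 5.** *Let $k=\lceil\kappa\rceil$. For every profile $V$ there is a division $x$ such that $u_{\bar v'}(x)\ge\frac1{17k}$ for every $V'$ that reinforces $V$ at $x$.*

*Proof.* If $m\le17k$, take $x=\sigma_{[m]}$, whose overlap with any division is at least $1/m$. So assume $m>17k$, and note that $k\ge2$. Let $A_i$ consist of $4k$ projects with the largest values $v_{ij}$. Then $v_{ij}\le\frac1{4k}$ for $j\notin A_i$.

We will use the following observation. If a vector $w\ge0$ satisfies $w\le\beta x$ and $w\le\beta\bar v'$, then

$$u_{\bar v'}(x)\ge\|w\|_1/\beta.\tag{6}$$

**Case (i): $k^2\ge n$.** Let $G$ be any $k$ voters, so that $|G|\ge n/k$. Let $g$ and $a$ be the averages of $v_i$ and of $\sigma_{A_i}$ over $i\in G$, and set $x=(g+a)/2$. Then $x_j<3/4$ for all $j$, and $v_i\le2kx$ for $i\in G$.

Let $V'$ reinforce $V$ at $x$. For $i\in G$, let $W_i=\{j:v_{ij}>x_j\}$ and define a vector $w_i$ as follows.

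- If $x(W_i)\ge\frac1{4k}$, let $w_i=v'_i$. By Lemma 4(a) and (c), $v'_{ij}\le\max\{x_j,v_{ij}\}$ for $j\notin A_i$.
- If $x(W_i)<\frac1{4k}$, let $w_i$ equal $v_i$ outside $W_i$ and $0$ on $W_i$. Here $v_i(W_i)\le2k\,x(W_i)<1/2$. The projects outside $W_i$ receive more than $7/8$, so there are at least two of them. By Lemma 4(d), $w_i\le v'_i$.

In both cases $\|w_i\|_1\ge1/2$, $w_i\le v'_i$ and $w_i\le x+v_i+\mathbf 1_{A_i}$. The average $w$ of the $w_i$ over $G$ therefore satisfies $w\le k\bar v'$ and

$$w\le x+g+4ka\le(8k+1)x\le\tfrac{17}2kx.$$

Inequality (6) gives the claim.

In the remaining cases $k^2<n$, so $k=\lceil m^{1/3}\rceil$. From $17k<m\le k^3$ we get $k\ge5$, and hence $4k\le k^2\le(k-1)^3<m$. Call voter $i$ *wide* if more than $k^2$ projects have $v_{ij}>\frac1{4m}$, and *narrow* otherwise.

**Case (ii): at least half of the voters are wide.** Set $x=\frac14\sigma_{[m]}+\frac34e_1$. For a wide voter, at least $k^2$ projects have $v_{ij}>x_j=\frac1{4m}$. By Lemma 4(a), $v'_{ij}\ge x_j$ on all of them. So $u_{v'_i}(x)\ge\frac{k^2}{4m}\ge\frac1{4k}$. Since $u_v(x)$ is concave in $v$, we obtain $u_{\bar v'}(x)\ge\frac1{8k}$.

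**Case (iii): at least half of the voters are narrow.** Let $B_i\supseteq A_i$ consist of $k^2$ projects with the largest values $v_{ij}$. A uniformly random set of $k$ projects misses $A_i$ with probability at most

$$\Big(1-\frac{4k}m\Big)^k\le\Big(1-\frac4{k^2}\Big)^k\le\frac1{1+4/k}\le1-\frac2k.$$

Hence some set $T$ of $k$ projects meets $A_i$ for at least $n/k$ narrow voters. Let $G$ be the set of these voters, and let $a$ and $b$ be the averages of $\sigma_{A_i}$ and $\sigma_{B_i}$ over $G$. Set

$$x=\tfrac14\big(\sigma_{[m]}+\sigma_T+a+b\big).$$

Then $\frac1{4m}\le x_j\le\frac1{2k}$ for all $j$, and $x_t\ge\frac1{4k}$ for $t\in T$.

Fix $i\in G$ and $t\in T\cap A_i$. For $j\notin A_i$ we have $v_{ij}\le\min\{v_{it},x_t\}$, so Lemma 4(b) gives $v'_{ij}\le x_j+\frac1{2k}$. For $j\notin B_i$ we have $v_{ij}\le\frac1{4m}\le x_j$, so Lemma 4(a) gives $v'_{ij}\le x_j$. Together,

$$v'_i\le x+\mathbf 1_{A_i}+\tfrac1{2k}\mathbf 1_{B_i}.$$

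The average $w$ of the $v'_i$ over $G$ is a division. It satisfies $w\le k\bar v'$ and $w\le x+4ka+\frac k2b\le17kx$. Inequality (6) completes the proof. ∎

*Proof of Theorem 4.* We use Maskin's theorem [11] in the following form. Let $n\ge3$, and let $F$ assign a non-empty set of divisions to each profile. Assume:

- *Monotonicity:* if $x\in F(V)$ and $V'$ reinforces $V$ at $x$, then $x\in F(V')$.
- *No veto power:* if $x$ is the peak of at least $n-1$ voters in $V$, then $x\in F(V)$.

Then some game form has $F(V)$ as its set of pure Nash equilibrium outcomes, for every $V$.

Let $\alpha=2-\frac2{17\lceil\kappa\rceil}$. Define $F(V)$ as the set of divisions $x$ such that $d(x,\bar v')\le\alpha$ for every $V'$ that reinforces $V$ at $x$. This set is non-empty by Lemma 5 and (1). Its members have loss at most $\alpha$, since $V$ reinforces itself.

Monotonicity holds because reinforcement at $x$ is transitive. Finally, the only peak that reinforces $x$ at $x$ is $x$ itself. So if $n-1$ voters have peak $x$, every reinforcing profile has $d(x,\bar v')\le2/n\le\alpha$, which gives no veto power. ∎

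## 4 Lower Bounds

### 4.1 Lower Bounds for the Mean Rule

We first show that no way of selecting among Nash equilibria improves on Theorem 1.

**Theorem 5.** *For every $m\ge2$ and even $n$, there is a profile in which every Nash equilibrium of the mean rule has loss $1/2$.*

*Proof.* Give half of the voters the peak $e_1$ and the others the peak $(e_1+e_2)/2$. By (2), the first half pays only for project $1$, so $x_1\ge1/2$. The second half pays only for projects $1$ and $2$. If any of them paid for project $1$, we would have $x_1>1/2$, contradicting (2). Hence $x=(\frac12,\frac12,0,\dots,0)$, while $\bar v=(\frac34,\frac14,0,\dots,0)$. ∎

Next, the way in which voters measure a lie does matter.

**Theorem 6.** *For $m=2n$, there is a Nash equilibrium of the mean rule in which each voter breaks ties by minimizing $\|r_i-v_i\|_1$, and whose loss is at least $1-2/m$.*

*Proof.* The peak of voter $i$ gives $1/2$ to project $i$. It gives $1/m$ to project $n+i$ and to each project in $[n]\setminus\{i\}$. Her ballot is $(e_i+e_{n+i})/2$. The outcome is uniform and (2) holds.

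The other voters already fund each project in $[n]\setminus\{i\}$ up to her peak, so all her optimal ballots vanish there. They are therefore at distance at least $2(n-1)/m$ from her peak, and her ballot attains this distance. The set $S=\{n+1,\dots,2n\}$ has $x(S)=1/2$ and $\bar v(S)=1/m$. The bound follows from (1). ∎

With arbitrary tie-breaking, the guarantee all but disappears.

**Theorem 7.** *For $m\ge3$, the largest loss of a Nash equilibrium of the mean rule, over all $n$ and all profiles, is exactly $2-\frac2{m-1}$.*

*Proof.* Let $n=m-1$, $v_i=\frac1ne_i+(1-\frac1n)e_m$ and $r_i=e_i$. Condition (2) holds. Project $m$ receives nothing, and the loss is $2-2/n$.

Conversely, in any Nash equilibrium at least $nx_j$ voters pay for project $j$. By (2) each of them has $v_{ij}\ge x_j$, so $\bar v_j\ge x_j^2$. The set $S=\{j:x_j>\bar v_j\}$ has at most $m-1$ elements. By the Cauchy–Schwarz inequality, half of the loss is

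$$x(S)-\bar v(S)\le x(S)-\frac{x(S)^2}{m-1}\le1-\frac1{m-1}.$$

The last step uses that $z-z^2/(m-1)$ is increasing on $[0,1]$ when $m\ge3$. ∎

### 4.2 A Lower Bound for any Game Form

**Theorem 8.** *Let $k=\lfloor\kappa\rfloor$. A game form that is $\alpha$-approximate in all equilibria has $\alpha\ge2-6/k$. If $k^2$ divides $n$, then $\alpha\ge2-4/k$.*

In particular, for $m\ge8$ and $n=\lfloor m^{1/3}\rfloor^2$, we have $\alpha\ge2-8/m^{1/3}$.

*Proof.* Arrange $k^3$ of the projects in a grid with $k^2$ rows and $k$ columns. Assign the voters to rows as evenly as possible, and let $R_i$ be the row of voter $i$. Her peak is $v_i=\sigma_{R_i}$. Fix an equilibrium for this profile, with outcome $x$. Some column $C$ has $x(C)\le1/k$. We will move most of the weight of the peaks into $C$ without disturbing the equilibrium.

If $x(R_i)\ge1/k$, let $v'_i=v_i$. Otherwise, let $c$ be the project in $R_i\cap C$. Let $v'_i$ agree with $x$ on $R_i\setminus\{c\}$, vanish outside $R_i$, and put the remaining weight on $c$.

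We check that this $v'_i$ reinforces $v_i$ at $x$. Every project in $R_i$ receives less than $1/k$, so

$$u_{v_i}(x)=u_{v'_i}(x)=x(R_i)<1/k.$$

Suppose that $u_{v'_i}(y)>x(R_i)$. If $y_c\ge1/k$, then $u_{v_i}(y)\ge1/k>x(R_i)$. If $y_c<1/k$, then project $c$ contributes $y_c$ to $u_{v_i}(y)$ and at most $y_c$ to $u_{v'_i}(y)$. On all other projects $v_i\ge v'_i$. So again $u_{v_i}(y)\ge u_{v'_i}(y)>x(R_i)$.

It follows that any profitable deviation under $V'$ would have been profitable under $V$. The same messages therefore form an equilibrium for $V'$, with the same outcome $x$.

Every voter satisfies $v'_i(C)\ge1-k\,x(R_i)$. Indeed, a modified peak has $v'_i(C)\ge1-x(R_i)$, and for the other voters the right-hand side is at most $0$. Each row has at most $\lceil n/k^2\rceil$ voters, so

$$\bar v'(C)\ge1-\frac kn\Big\lceil\frac n{k^2}\Big\rceil\ge1-\frac2k.$$

By (1), the loss of $x$ under $V'$ is at least $2(\bar v'(C)-x(C))\ge2-6/k$. If $k^2$ divides $n$, then $\bar v'(C)\ge1-1/k$, and the loss is at least $2-4/k$. ∎

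## 5 Discussion

For lie-averse voters, manipulation of the mean rule does no more harm with many projects than with two: the worst-case loss is $1/2$ throughout. For voters who break ties arbitrarily, no deterministic mechanism keeps the loss bounded away from $2$ in all equilibria, as $n$ and $m$ grow.

The guarantee of Theorem 1 is of a different kind from that of a truthful mechanism, since it requires the voters to reach an equilibrium. Truthful mechanisms keep the advantage that a voter needs to know nothing about the others. It would be interesting to know whether repeated polling, with lie-averse best responses, converges to an equilibrium, and what bound survives when voters are uncertain about the outcome.

Theorem 8 does not settle the question in [4] of whether some truthful mechanism has loss $2-\epsilon$ for all $m$. The bad equilibrium that it produces need not be the sincere one. Finally, the game form in Theorem 4 serves only to establish the rate, and we have not tried to optimize its constant.
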